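# A Short Proof That Optimal Transformations Exist and That ACE Finds Them

Claude

*Autonomous unpublished manuscript*

In additive regression one may transform the response as well as the predictors, choosing the transformations to leave as little variance unexplained as possible. Breiman and Friedman (1985) showed that, when the bivariate conditional expectation operators are compact, best transformations exist, solve an eigenvalue problem, and are the limits of the alternating conditional expectations (ACE) algorithm. We give a short, self-contained proof. One pass through the predictors, viewed as a map on $p$-tuples of functions, is a compact operator. Pythagoras' theorem then yields a single inequality, from which both the closedness of the space of additive functions and the geometric convergence of the inner loop can be read off. The proof uses no weak convergence, no spectral theorem, and no theorem on alternating projections. One of the two original assumptions is not needed.

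KEY WORDS: ACE; Backfitting; Compact operator; Maximal correlation.

## 1. INTRODUCTION

Consider a nondegenerate response $Y$ and predictors $X_1,\ldots,X_p$. A *transformation* $(\theta,\phi)$ consists of mean-zero, square-integrable functions $\theta(Y)$ and $\phi=(\phi_1(X_1),\ldots,\phi_p(X_p))$. Write $\tilde\phi=\sum_j\phi_j$. The transformation is *optimal* if it minimizes

$$e^2(\theta,\phi)=E(\theta-\tilde\phi)^2\quad\text{subject to}\quad E\theta^2=1. \tag{1.1}$$

The main theorem of Breiman and Friedman (1985), hereafter BF, has four parts, their Theorems 5.2–5.5:

1. Optimal transformations exist.
2. They are the leading eigenfunctions of certain operators $U$ and $V$.
3. The outer loop of ACE converges to an optimal transformation from any start that is not orthogonal to the leading eigenspace.
4. The inner loop converges to the best additive approximation of the current $\theta$.

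BF assume that the bivariate conditional expectation operators are compact. They also assume *identifiability*, meaning that $\theta+\tilde\phi=0$ forces every term to vanish. We prove all four parts, as Theorems 4.1–4.4, from compactness alone and with geometric rates. The finite-sample questions in BF's Appendix A are a separate subject and are not treated.

Section 2 recalls the algorithm, and Section 3 explains informally where the saving lies. Section 4 contains the whole proof. The Appendix, which is not needed for that proof, applies the same tools to the single-loop form of ACE, whose convergence BF left open.

The argument has several antecedents. Renyi (1959) proved existence for $p=1$. For the connection between ACE, alternating least squares, and eigenvalue problems, see Buja (1990). Sums of function spaces and projections onto them are treated by Bickel et al. (1993, app. A.4), whose theory Mammen et al. (1999) applied to backfitting. Feshchenko (2013) proved closedness of such sums under conditions weaker than compactness, using the essential spectrum of the Gram operator.

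Convergence of the inner loop is an instance of the theorem of Halperin (1962) on cyclic projections, and Ansley and Kohn (1994) used that theorem to give a simple convergence proof for backfitting. A succinct proof of Halperin's theorem, based on a lemma of Kakutani, is due to Netyanun and Solmon (2006); see also Ginat (2018). That a closed sum gives a geometric rate is likewise known (Xu and Zikatanov 2002; Badea et al. 2012).

Our two ingredients are classical. Lemma 4.1 is the basic estimate of Riesz (1918) for compact operators. Identity (4.2) is the energy identity for the Gauss–Seidel method (Reich 1949; Ostrowski 1954), and Buja et al. (1989) studied backfitting as Gauss–Seidel iteration on tuples. The contribution here is to apply the first ingredient directly to the second, a step I have not seen in earlier treatments of ACE.

## 2. THE ALGORITHM

All functions lie in the real Hilbert space of mean-zero, square-integrable random variables, with $(f,g)=Efg$. Let $H_Y$ and $H_j$ be the closed subspaces of functions of $Y$ and of $X_j$. The orthogonal projections onto them are $P_Y=E(\,\cdot\mid Y)$ and $P_j=E(\,\cdot\mid X_j)$. Let

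$$H_X=H_1+\cdots+H_p.$$

No closure is taken in this definition. We prove in Section 4.2 that $H_X$ is closed, and $P_X$ then denotes the projection onto it.

A *sweep with target $\theta$* replaces the tuple $\phi$ by the tuple $\psi$ defined successively by

$$\psi_j=P_j\Big(\theta-\sum_{i<j}\psi_i-\sum_{i>j}\phi_i\Big),\qquad j=1,\ldots,p. \tag{2.1}$$

The algorithm consists of two nested iterations.

*The Inner Loop.* Given $\theta$ and any tuple $\phi^{(0)}$, obtain $\phi^{(m+1)}$ from $\phi^{(m)}$ by a sweep with target $\theta$. The purpose is to compute $P_X\theta$.

*The Outer Loop.* Given $\theta_0\in H_Y$, put

$$\tilde\phi_{n+1}=P_X\theta_n,\qquad \theta_{n+1}=P_Y\tilde\phi_{n+1}/\|P_Y\tilde\phi_{n+1}\|. \tag{2.2}$$

## 3. DISCUSSION

The difficulty in the theorem is cancellation. A sum $\tilde\phi$ may be small while its terms are large, and the compactness assumption speaks only about the terms. BF control cancellation by a weak-convergence argument and then make a separate study of the inner loop, through the operator

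$$T=(I-P_p)\cdots(I-P_1).$$

That study needs repair, since the proof of their Proposition 5.5 takes $T-I$ to be compact on $H_X$. For $p=1$ this operator is $-I$, which is not compact if $H_1$ is infinite dimensional. The proposition itself is true, by Halperin's theorem.

The simplest proof I know how to assemble from the literature consists of three unrelated arguments:

1. The Gram operator $\phi\mapsto(P_1\tilde\phi,\ldots,P_p\tilde\phi)$ is the identity plus a compact operator. It therefore has closed range, and one deduces that $H_X$ is closed.
2. Halperin's theorem handles the inner loop. Its proof shows that $T^mf-T^{m+1}f\to0$, identifies the fixed vectors of $T^*$, and concludes by density of the range of $I-T$. A rate requires a further estimate.
3. The spectral theorem for compact self-adjoint operators gives existence and handles the outer loop.

We replace the first two arguments by one inequality. Let $G$ be the sweep with target zero. It acts on tuples, which form a complete space from the outset, and it is visibly compact because (2.1) applies $P_j$ only to functions of the *other* predictors. A compact operator moves every vector orthogonal to its fixed space by at least a fixed fraction of that vector's length. By Pythagoras' theorem, the squared distance moved in a sweep equals the drop in squared error. So for such tuples,

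$$c\sum_j\|\phi_j\|^2\le\|\tilde\phi\|^2-\|T\tilde\phi\|^2.$$

Discarding the last term rules out cancellation. Keeping it shows that $T$ is a strict contraction. Thus the Gram operator and Halperin's theorem both drop out, and the rate comes at no extra cost. A second use of the same fact about compact operators takes the place of the spectral theorem.

## 4. THE PROOF IN FUNCTION SPACE

### 4.1 Introduction

A linear map is *compact* if the image of every bounded sequence has a convergent subsequence. Finite sums of compact maps are compact, as are their compositions with bounded maps. Beyond this we use only orthogonal projection and the identities $\|B^*B\|=\|B\|^2=\|B^*\|^2$.

The following is BF's Assumption 5.2. It is in force from now on.

**Assumption 4.1.** For distinct $i,j\in\{Y,1,\ldots,p\}$, the map $P_j:H_i\to H_j$ is compact.

**Lemma 4.1.** Let $K$ be a compact operator on a Hilbert space, and let $N=\{u:Ku=u\}$. There is a constant $c\in(0,1)$ such that

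$$\|u-Ku\|^2\ge c\|u\|^2\qquad\text{for all }u\perp N.$$

*Proof.* Otherwise there are unit vectors $u_n\perp N$ with $u_n-Ku_n\to0$. Along a subsequence $Ku_n$ converges, and hence so does $u_n$. The limit is a unit vector lying in both $N$ and $N^\perp$, which is impossible. ∎

### 4.2 Existence

**Theorem 4.1.** Optimal transformations exist.

The substance of the proof is the next proposition.

**Proposition 4.1.** The space $H_X$ is closed, the map $P_Y:H_X\to H_Y$ is compact, and there is a $q<1$ such that $\|Tf\|\le q\|f\|$ for all $f\in H_X$.

*Proof.* The tuples form a Hilbert space $H_1\times\cdots\times H_p$ with norm $|\phi|^2=\sum_j\|\phi_j\|^2$. By the Cauchy–Schwarz inequality, $\|\tilde\phi\|^2\le p|\phi|^2$.

In the sweep (2.1), let $r_j=\theta-\sum_{i\le j}\psi_i-\sum_{i>j}\phi_i$ be the residual after $j$ steps. Then $\psi_j-\phi_j=P_jr_{j-1}$ and $r_j=(I-P_j)r_{j-1}$. Hence

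$$\theta-\tilde\psi=T(\theta-\tilde\phi), \tag{4.1}$$

and summing $\|\psi_j-\phi_j\|^2=\|r_{j-1}\|^2-\|r_j\|^2$ over $j$ gives

$$|\psi-\phi|^2=\|\theta-\tilde\phi\|^2-\|\theta-\tilde\psi\|^2. \tag{4.2}$$

Now take $\theta=0$ and write $\psi=G\phi$. By induction on $j$, each $\psi_j$ is a bounded linear function of $\phi$. Every term of (2.1) passes through a compact map $P_j:H_i\to H_j$ with $i\ne j$, so $G$ is compact.

Let $N$ be the fixed space of $G$. If $\phi\in N$, then $-\tilde\phi=r_j\perp H_j$ for every $j$, so $\tilde\phi$ is orthogonal to itself and vanishes. Removing the $N$-component of a tuple therefore leaves its sum unchanged, and every $f\in H_X$ equals $\tilde\phi$ for some $\phi\perp N$. For any such $\phi$, Lemma 4.1, (4.1), and (4.2) give

$$\frac cp\,\|f\|^2\;\le\;c|\phi|^2\;\le\;|\phi-G\phi|^2\;=\;\|f\|^2-\|Tf\|^2. \tag{4.3}$$

The two ends of (4.3) give the last assertion, with $q^2=1-c/p$.

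The chain also gives $\|f\|^2/p\le|\phi|^2\le\|f\|^2/c$. Thus $\phi\mapsto\tilde\phi$ is a linear bijection from $N^\perp$ onto $H_X$ that is bounded in both directions. It follows that $H_X$ is complete, hence closed. It also follows that each $\phi_j$ is a bounded linear function of $f$, so $f\mapsto P_Yf=\sum_jP_Y\phi_j$ is compact. ∎

*Proof of Theorem 4.1.* Let $B:H_Y\to H_X$ be the restriction of $P_X$. Its adjoint is the restriction of $P_Y$, so

$$U=P_YP_X=B^*B$$

is compact and self-adjoint on $H_Y$. Put $\bar\lambda=\|U\|=\|B\|^2$. For $\|\theta\|=1$,

$$e^2(\theta,\phi)=1-\|P_X\theta\|^2+\|P_X\theta-\tilde\phi\|^2\;\ge\;1-\bar\lambda. \tag{4.4}$$

If $\bar\lambda=0$, every $(\theta,0)$ with $\|\theta\|=1$ attains this bound.

Suppose that $\bar\lambda>0$. Put $K=U/\bar\lambda$, and let $\mathcal E$ be the fixed space of $K$. From $\|U\theta\|^2\le\bar\lambda\|B\theta\|^2=\bar\lambda(U\theta,\theta)$ we get $\|K\theta\|^2\le(K\theta,\theta)$. Expanding the square then gives

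$$\|\theta-K\theta\|^2\le\|\theta\|^2-(K\theta,\theta)\le\|\theta\|^2-\|K\theta\|^2. \tag{4.5}$$

By (4.5) and Lemma 4.1, there is a $\kappa\in(0,1)$ such that

$$\|Kg\|\le\kappa\|g\|\qquad\text{for all }g\in H_Y,\ g\perp\mathcal E. \tag{4.6}$$

Since $\|K\|=1$, this forces $\mathcal E\ne\{0\}$. A unit vector $\theta\in\mathcal E$ has $\|P_X\theta\|^2=(U\theta,\theta)=\bar\lambda$. Together with any tuple whose sum is $P_X\theta$, it attains the bound in (4.4). ∎

### 4.3 Characterization

As in BF, we assume from here on that $\bar\lambda>0$. Then $\bar\lambda$ is the largest eigenvalue of $U$, and $\mathcal E$ is its eigenspace. Define $V=P_XP_Y$ on $H_X$.

**Theorem 4.2.** The minimum in (1.1) is $1-\bar\lambda$. A transformation with $\|\theta\|=1$ is optimal if and only if

$$U\theta=\bar\lambda\theta\qquad\text{and}\qquad\tilde\phi=P_X\theta.$$

In that case $V\tilde\phi=\bar\lambda\tilde\phi$. Conversely, if $f\in H_X$ is nonzero and $Vf=\bar\lambda f$, then $\theta=P_Yf/\|P_Yf\|$ and $\tilde\phi=\bar\lambda f/\|P_Yf\|$ are optimal.

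*Proof.* We have seen that the bound in (4.4) is attained. Equality holds there exactly when $\tilde\phi=P_X\theta$ and $(K\theta,\theta)=1$. By (4.5), the second condition is equivalent to $K\theta=\theta$. In that case $V\tilde\phi=P_XU\theta=\bar\lambda\tilde\phi$.

For the converse, $P_XP_Yf=\bar\lambda f$ shows that $P_Yf\ne0$ and that $P_X\theta=\tilde\phi$. Applying $P_Y$ gives $U\theta=\bar\lambda\theta$. ∎

**Corollary 4.1.** The space $\mathcal E$ is finite dimensional. If its dimension is one, the optimal pair $(\theta,\tilde\phi)$ is unique up to sign. The largest correlation between elements of $H_Y$ and $H_X$ is $\bar\lambda^{1/2}$, and the optimal pairs attain it.

*Proof.* The compact operator $K$ cannot fix an infinite orthonormal sequence. Uniqueness is immediate from Theorem 4.2. For unit vectors $\theta\in H_Y$ and $f\in H_X$, we have $(\theta,f)=(P_X\theta,f)\le\bar\lambda^{1/2}$, with equality exactly when $\theta\in\mathcal E$ and $f=P_X\theta/\bar\lambda^{1/2}$. ∎

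### 4.4 Convergence of the Two Loops

*The Outer Loop.* Let $P_{\mathcal E}$ be the projection onto $\mathcal E$.

**Theorem 4.3.** Suppose that $P_{\mathcal E}\theta_0\ne0$, and define an optimal pair by $\theta^*=P_{\mathcal E}\theta_0/\|P_{\mathcal E}\theta_0\|$ and $\tilde\phi^*=P_X\theta^*$. Then the iteration (2.2) is well defined, and

$$\|\theta_n-\theta^*\|=O(\kappa^n),\qquad\|\tilde\phi_n-\tilde\phi^*\|=O(\kappa^n).$$

*Proof.* Write $\theta_0=P_{\mathcal E}\theta_0+g$, so that $K^n\theta_0=P_{\mathcal E}\theta_0+K^ng$. Being self-adjoint, $K$ maps $\mathcal E^\perp$ into itself. Hence $K^n\theta_0\ne0$, and $\|K^ng\|\le\kappa^n\|g\|$ by (4.6). Since $\theta_n=K^n\theta_0/\|K^n\theta_0\|$ for $n\ge1$, the first estimate follows. Applying $P_X$ gives the second. ∎

*The Inner Loop.* The starting tuple is arbitrary, so the next theorem covers both the restart and the fresh-start versions of ACE.

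**Theorem 4.4.** For every $\theta\in H_Y$ and every $\phi^{(0)}$,

$$\|P_X\theta-\tilde\phi^{(m)}\|\le q^m\|P_X\theta-\tilde\phi^{(0)}\|.$$

Each component $\phi_j^{(m)}$ also converges, with error $O(q^m)$.

*Proof.* Since $P_jP_X=P_j$, replacing the target $\theta$ by $P_X\theta$ does not change the sweep. By (4.1), each sweep therefore applies $T$ to the error $P_X\theta-\tilde\phi^{(m)}\in H_X$, and Proposition 4.1 gives the bound. By (4.2), $|\phi^{(m+1)}-\phi^{(m)}|\le\|P_X\theta-\tilde\phi^{(m)}\|$, so the increments are dominated by a geometric series. ∎

Identifiability has not been used. When it holds, $N=\{0\}$, and (4.3) gives $c|\phi|^2\le\|\tilde\phi\|^2$ for every tuple. The uniqueness in Corollary 4.1 and the convergence in Theorem 4.3 then pass from the sums to their individual terms.

## APPENDIX: THE SINGLE LOOP

The single-loop algorithm makes only one sweep between updates of $\theta$. Start from a unit vector $\theta_0\in H_Y$ and $\phi^{(0)}=0$. Obtain $\phi^{(n+1)}$ from $\phi^{(n)}$ by a sweep with target $\theta_n$. Writing $f_n=\tilde\phi^{(n)}$ and $s_n=\|P_Yf_n\|$, put

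$$\theta_{n+1}=P_Yf_{n+1}/s_{n+1}.$$

Let $a_n=\|\theta_n-f_n\|^2$, and let $\lambda'$ be the norm of $U$ on $\mathcal E^\perp$. By (4.6), $\lambda'<\bar\lambda$.

The proof below follows the error-bound pattern for descent methods (Luo and Tseng 1993). Uschmajew (2015) used the related Łojasiewicz inequality for alternating least squares in finite dimensions. Here Lemma 4.1 supplies the error bound.

**Theorem A.1.** If $P_X\theta_0\ne0$, the single loop is well defined, and $(\theta_n,\phi^{(n)})$ converges geometrically. The limit $(\theta,\phi)$ satisfies $\tilde\phi=P_X\theta$ and $U\theta=\mu\theta$ for some $\mu>0$. It is optimal if and only if $a_n<1-\lambda'$ for some $n$.

*Proof.* By Theorem 4.4, $\|P_X\theta_0-f_1\|<\|P_X\theta_0\|$. So (4.4) gives $\|\theta_0-f_1\|^2=1-\delta$ with $\delta>0$.

Suppose that $\|\theta_n-f_{n+1}\|^2\le1-\delta$. Then $2s_{n+1}\ge2(\theta_n,f_{n+1})\ge\delta$, so $\theta_{n+1}$ is defined, and

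$$\|\theta_n-f_{n+1}\|^2-a_{n+1}=2(\theta_{n+1}-\theta_n,P_Yf_{n+1})=s_{n+1}\|\theta_{n+1}-\theta_n\|^2.$$

By (4.2), the next sweep does not increase the error, so the supposition holds for all $n$. Adding (4.2) to the last display gives

$$d_n^2:=a_n-a_{n+1}\ge|\phi^{(n+1)}-\phi^{(n)}|^2+\tfrac{\delta}{2}\|\theta_{n+1}-\theta_n\|^2. \tag{A.1}$$

Thus $a_n$ decreases to a limit $1-\mu$ with $\mu\ge\delta$, and $d_n\to0$.

Put $h_n=P_X\theta_n-f_n$ and $\rho_n=(U\theta_n,\theta_n)$. By (A.1), together with (4.1) and (4.2) for the target $P_X\theta_n$,

$$d_n^2\ge\|h_n\|^2-\|Th_n\|^2\ge(1-q^2)\|h_n\|^2.$$

For $n\ge1$ we have $P_Yh_n=U\theta_n-s_n\theta_n$, and $\rho_n\theta_n$ is the multiple of $\theta_n$ nearest to $U\theta_n$. These facts and (4.4) give

$$\|U\theta_n-\rho_n\theta_n\|=O(d_n),\qquad a_n=1-\rho_n+O(d_n^2). \tag{A.2}$$

In particular, $\varepsilon_n=|\rho_n-\mu|\to0$.

Let $g_n$ be the component of $\theta_n$ orthogonal to the kernel of $U-\mu I$. Lemma 4.1, applied to $U/\mu$, gives

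$$\|g_n\|=O(\|U\theta_n-\mu\theta_n\|)=O(d_n+\varepsilon_n).$$

By self-adjointness,

$$\varepsilon_n=|((U-\mu I)g_n,g_n)|=O(d_n^2+\varepsilon_n^2).$$

Since $\varepsilon_n\to0$, it follows that $\varepsilon_n=O(d_n^2)$.

Now put $b_n=a_n-(1-\mu)\ge0$. By (A.2), there is a $C>1$ such that $b_n\le Cd_n^2=C(b_n-b_{n+1})$ for all large $n$. Hence $b_n$ decays geometrically, and so does $d_n\le b_n^{1/2}$. By (A.1), the iterates converge geometrically. The equations for the limit follow from $h_n\to0$ and (A.2).

Finally, if $\mu=\bar\lambda$, the limit is optimal and $a_n<1-\lambda'$ for large $n$. Otherwise $\theta\perp\mathcal E$, the limit is not optimal, and $a_n\ge1-\mu\ge1-\lambda'$ for all $n$. ∎

BF also asked whether the single-loop limit is optimal for almost every start. Theorem A.1 does not decide this.
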